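# A Semiparametric Approach to the Joint Distribution of Potential Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

How many people a treatment helps, and by how much, depends on the joint distribution of the potential outcomes, which even a randomized experiment leaves undetermined. We study a density ratio model (DRM) in which the conditional laws of the whole vector of potential outcomes are exponential tilts of one unspecified baseline. Assume unconfoundedness, positivity, and that the covariates move the tilt through an open set. We prove that a rank condition then identifies the joint distribution, for any number of treatments. The baseline, the basis functions, their number and the coefficient functions may all be unknown. For outcomes in a compact interval and continuous, nonredundant bases, the condition holds on an open dense set of baseline densities. For two treatments, known scalar bases and no interaction terms, identification fails exactly for certain pairs of normal, Poisson, binomial, gamma and negative binomial regressions.

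For estimation we assume bounded data, known bases, linear coefficients, no interaction terms and rank conditions. Every mixed moment of the potential outcomes is then estimable at the root-$n$ rate, even without overlap between the treatment groups. The joint law is estimable at rate $\log\log n/\log n$ in bounded Lipschitz distance. For polynomial bases and baselines with a density bounded below on a cube, this rate is minimax, already for the distribution of individual effects.

## 1 Introduction

A treatment that is beneficial on average may harm many of those who receive it. The distributions of the separate potential outcomes do not settle this question, because it concerns their dependence. Only one potential outcome is seen for each subject (Holland, 1986), so in general the distribution of individual effects can only be bounded (Fan and Park, 2010).

Point identification requires an assumption that links the potential outcomes. Established choices include rank invariance (Heckman et al., 1997) and factor models with auxiliary measurements (Carneiro et al., 2003). Recent ones include rank persistence (Liang, 2026) and support restrictions (Koch and Imai, 2026). The work closest to ours is that of Wu and Mao (2025) and Shahn and Madigan (2025), on categorical outcomes. They require the analyst to name a variable that shifts one potential outcome without changing the conditional law of the other. Shahn and Madigan argue that this exclusion restriction will seldom hold exactly.

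Zhang, Reid and Sun (2024) brought the density ratio model of Anderson (1979) to causal inference. They express the conditional law of each potential outcome as a tilt of an unspecified baseline along a prespecified basis, and they prove identifiability and consistency. Zhang and Chen (2022) learn a DRM basis from several samples, and Lang et al. (2026) estimate a nonparametric tilt. These papers concern laws that the data reveal directly.

In this paper, we place one DRM on the whole vector of potential outcomes and show that it can recover their dependence. No exclusion variable has to be named, and the form of the baseline dependence is left unspecified. Section 3 proves identification with unknown bases under a rank condition. It also gives the complete list of failures for two treatments with known scalar bases and no interaction terms. Section 4 treats estimation for bounded data, known bases and linear coefficients. There positivity can be dropped and, under one more rank condition, logistic self-selection on the potential outcomes is allowed.

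Several ingredients come from earlier work. Moving one potential outcome while holding a transition law fixed is the idea of Wu and Mao (2025). Combining covariate variation with the uniqueness of Laplace transforms is familiar from competing risks (Heckman and Honoré, 1989; Abbring and van den Berg, 2003). The exceptional families in Theorem 3.4 are the bivariate diagonal exponential families classified by Bar-Lev et al. (1994); what is new is that they are the only obstacles to identification. Lemma A.3 is in the spirit of the cross theorems for separately analytic functions (Jarnicki and Pflug, 2011). The estimator uses infinitely many moment equations, as in Carrasco and Florens (2000), and its analysis follows the projection argument of Pakes and Pollard (1989). The logarithmic rate comes from moment matching, as in Wu and Yang (2020).

## 2 The problem setup

Let $A\in\{1,\dots,K\}$ be the treatment, with $K\ge2$. Let $\mathbf Y=(Y(1),\dots,Y(K))$ be the potential outcomes, each in a Borel set $\mathcal Y\subset\mathbb R$. The covariate $X$ takes values in a separable metric space $\mathcal X$ in which every nonempty open set has positive probability. We observe $n$ independent copies of $O=(Y,X,A)$, and call the subjects with $A=a$ *arm $a$*.

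Our target is the law $G(\cdot\mid x)$ of $\mathbf Y$ given $X=x$. It determines the distribution of every individual effect $Y(a)-Y(a')$.

### 2.1 Assumptions for identifiable causal inference

**Stable unit treatment value assumption (SUTVA).** Subjects do not interfere with one another, and $Y=Y(A)$.

**Unconfoundedness.** $Y(a)\perp A\mid X$ for each $a$.

**Positivity.** $P(A=a\mid X)>0$ almost surely for each $a$.

All three are assumed in Section 3. They identify the $K$ marginals of $G(\cdot\mid x)$. Section 4 keeps SUTVA and replaces the other two.

## 3 A semiparametric joint density ratio model

The **joint DRM** is

$$
dG(\mathbf y\mid x)=\exp\{\alpha(x)+\beta^\top(x)S(\mathbf y)\}\,dG_0(\mathbf y),\qquad
S(\mathbf y)=\big(q_1(y_1),\dots,q_K(y_K),r(\mathbf y)\big)\in\mathbb R^D. \tag{1}
$$

The baseline $G_0$ is an arbitrary law on $\mathcal Y^K$, and $\alpha(x)$ is a normalizing constant. Each basis $q_a:\mathcal Y\to\mathbb R^{d_a}$ is measurable and one-to-one. The optional vector $r$ of *interaction terms*, such as $y_1y_2$, lets the covariates act directly on the dependence. We require $1$ and the components of $S$ to be linearly independent under $G_0$.

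Put $M(b)=\int e^{b^\top S}dG_0$ and $\kappa=\log M$. We assume that $\beta$ takes values in the interior $\mathcal B$ of $\{M<\infty\}$. Write $P_b$ for the law (1) with coefficient $b$, $E_b$ for its expectation, and $P_b^a$ for its $a$th marginal. Let $J_a$ be the $D\times d_a$ matrix that inserts a vector into the block of $q_a$. To *tilt* a law by a function $h$ is to reweight it by $e^h$ and renormalize.

We call the model **rich** if $\beta:\mathcal X\to\mathbb R^D$ is continuous and maps open sets to open sets. For example, $\mathcal X$ may be open in $\mathbb R^p$ and $\beta$ continuously differentiable with Jacobian of rank $D$.

### 3.1 The joint DRM generalizes the marginal DRM

Suppose that $G_0$ is a product of identical factors, all $q_a$ equal $q$, and $r$ is absent. The marginals of (1) then follow the model of Zhang, Reid and Sun (2024).

For a general baseline, the density of $P_b^a$ contains the extra factor obtained by integrating out the other outcomes. A departure from the marginal DRM therefore carries information about dependence.

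### 3.2 The joint DRM reveals dependence across treatments

Moving from $b$ to $b+J_au$ tilts the law of $Y(a)$ by $u^\top q_a$. It leaves the law of the other outcomes given $Y(a)$ unchanged. An exclusion restriction thus holds along certain unknown curves in covariate space. The data locate these curves, because along them the observed law in arm $a$ undergoes a pure tilt.

A formula results in the simplest case, where $K=2$, $q_a(y)=y$ and $r$ is absent. The conditional means $(m_1,m_2)=\nabla\kappa(b)$ are observable and determine $b$. Write the conditional variance of $Y(1)$ as $v(m_1,m_2)$, and let $\mu_3$ be its third central moment. Since $\mu_3=\partial v/\partial b_1$, the chain rule gives

$$
\operatorname{Cov}\{Y(1),Y(2)\mid X\}=\frac{\mu_3-v\,\partial v/\partial m_1}{\partial v/\partial m_2}
$$

wherever the denominator is nonzero. Every quantity on the right is observable.

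### 3.3 Identifiability of the joint DRM

Let $Z_a$ collect the components of $S$ other than $q_a$, and put $z_{a,b}(y)=E_b[Z_a\mid Y(a)=y]$. Linear independence below is in the almost sure sense.

- Arm $a$ is **informative** if, for some $b\in\mathcal B$, the components of $(1,q_a,z_{a,b})$ are linearly independent. Equivalently, $P_b^a$ has nonsingular Fisher information for $b$.
- Arm $a$ is **separating** if, for some $b,b'\in\mathcal B$, the components of $(1,q_a,z_{a,b},z_{a,b'})$ are linearly independent.

The joint law is *identified* in a class of models if every member that gives the true distribution of $O$ also gives the true $G(\cdot\mid x)$ for all $x$.

**Theorem 3.1.** *Let the true law follow a rich joint DRM.*

*(a) If arms $1,\dots,K-1$ are informative, the joint law is identified among rich joint DRMs with the same $q_1,\dots,q_{K-1}$.*

*(b) If these arms are separating, it is identified among all rich joint DRMs, whatever their baselines, bases, interaction terms, coefficient functions and dimensions.*

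The condition in (b) is generic.

**Proposition 3.2.** *Let $\mathcal Y=[0,1]$ and let $S$ be continuous, with $1$ and its components linearly independent. Suppose that no nonzero linear combination of the components of $Z_a$ is a function of $y_a$ alone, which is automatic when $r$ is absent. Among positive continuous baseline densities with the uniform norm, those for which arm $a$ is separating contain an open dense set.*

With two treatments, the condition can be read from the observed distribution.

**Corollary 3.3.** *Let the true law follow a rich joint DRM with $K=2$, scalar bases and no interaction terms. Suppose that in one arm the conditional laws of $Y$ given $X$ follow no marginal DRM with a basis of dimension at most two. Then the joint law is identified among all rich joint DRMs.*

### 3.4 The exceptional families

**Theorem 3.4.** *Consider the rich joint DRMs with $K=2$, given scalar bases $q_1,q_2$ and no interaction terms, and let the truth be one of them. The joint law fails to be identified in this class if and only if, after fixed affine transformations, the conditional laws of $q_1(Y(1))$ and $q_2(Y(2))$ given $X=x$ fall under one of the following cases for all $x$:*

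1. *both are normal with unit variance;*
2. *both are Poisson;*
3. *both are binomial with the same fixed number of trials;*
4. *each is gamma or negative binomial, with the same fixed shape parameter.*

In this class, then, the dependence is hidden only under the classical generalized linear families. Binary outcomes fall under case 3 and are never identified. Proofs of all results are in the supplementary material.

## 4 Minimum distance inference

We now take the bases as known and omit $r$. Put $T_a=q_a(Y(a))$ and $T=(T_1,\dots,T_K)$. Assume that $T\in\mathcal T=[-1,1]^D$, that the first component of $T_a$ is $Y(a)$, and that $X\in[-1,1]^p$. We regard the baseline, now written $G$, as a law on $\mathcal T$. The model is

$$
T\mid X=x,A=a\ \sim\ P_{b(x,a)},\qquad b(x,a)=\theta x+\gamma_a,\qquad \gamma_1=0. \tag{2}
$$

The parameter $\vartheta=(\theta,\gamma)$ is interior to a known compact set $\Theta$, and we write $\omega=(\vartheta,G)$. If $\gamma$ is known to be zero, it is dropped from $\vartheta$.

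The case $\gamma=0$ gives unconfoundedness. In general, Bayes' rule shows that $P(A=a\mid X,T)$ is proportional to $e^{\gamma_a^\top T}$ times an unrestricted function of $(X,a)$. Subjects may therefore select on their own potential outcomes, as in the Roy model (Heckman and Honoré, 1990). We assume the following.

**(C1)** For each $a$, the measure $P(X\in\cdot\,,A=a)$ dominates a positive multiple of Lebesgue measure on some cube $U_a$.

**(C2)** The matrix $\theta$ has rank $D$, and every arm is informative.

**(C3)** Either $\gamma$ is known to be zero, or for each $a\ne1$ there is no direction $\xi\neq0$ along which $V_{1a}(b)=\operatorname{Cov}_b(T_1,T_a)$ has identically zero derivative.

The covariate supports of different arms may be disjoint.

### 4.1 The estimating equations

Empirical likelihood places mass on observed responses, but $T$ is never observed in full. We use moment equations instead. For a signed measure $H$ on $\mathcal T$, let $M_H(b)=\int e^{b^\top t}dH(t)$. Subscripts $a$ and $-a$ denote block $a$ and the remaining blocks. With $b=b(X,a)$ and multi-indices $\mu\in\mathbb N^{d_a}$, $\nu\in\mathbb N^p$, define

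$$
\psi_{a\mu\nu}(O;\vartheta,H)=\frac{\mathbb 1(A=a)X^\nu}{2^{|\mu|+|\nu|}}
\Big\{M_H(b)\,e^{-b_a^\top T_a}T_a^\mu-\int t_a^\mu e^{b_{-a}^\top t_{-a}}dH(t)\Big\}. \tag{3}
$$

These functions involve only observed data, and by (2) they have mean zero at the truth. Let $\Psi_n(\vartheta,H)\in\ell^2$ be the vector of their sample means. Let $\mathcal G$ be the set of signed measures on $\mathcal T$ with total mass one and total variation at most two. Our estimator is a measurable minimizer

$$
\hat\omega=(\hat\vartheta,\hat G)\in\arg\min_{\Theta\times\mathcal G}\|\Psi_n(\vartheta,H)\|.
$$

A minimizer exists by weak compactness. For fixed $\vartheta$ the problem is convex. Signed measures are allowed so that the true baseline can be perturbed in every direction.

Let $F$ be the population law of $T$, which includes the joint law of $\mathbf Y$. With $\hat b_i=\hat\theta X_i+\hat\gamma_{A_i}$, we estimate it by

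$$
d\hat F(t)=\frac1n\sum_{i=1}^n\frac{e^{\hat b_i^\top t}}{M_{\hat G}(\hat b_i)}\,d\hat G(t),
$$

defined arbitrarily if a denominator vanishes.

### 4.2 Theoretical properties

**Theorem 4.1.** *Under model (2), the boundedness assumptions above and (C1)–(C3), the estimator $\hat\vartheta$ and every mixed moment $\int t^\lambda d\hat F$ are asymptotically linear for $\vartheta$ and $\int t^\lambda dF$, with mean-zero, square-integrable influence functions. Any finite collection of them is jointly asymptotically normal at the root-$n$ rate.*

This covers the variance of the individual effect and its covariance with either potential outcome. If $\mathcal Y$ is a known finite set, every function of $\mathbf Y$ agrees with a polynomial. The theorem then also covers the probabilities of benefit and harm.

For continuous outcomes, the whole distribution is much harder to estimate. Let $\|H\|_{BL}$ be the supremum of $|\int f\,dH|$ over $1$-Lipschitz functions bounded by one. Put $\delta_n=\log\log n/\log n$, and give baselines the weak topology.

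**Theorem 4.2.** *In the setting of Theorem 4.1, fix a law of $(X,A)$ satisfying (C1).*

*(a) $\|\hat F-F\|_{BL}=O_P(\delta_n)$, uniformly over any compact set of values $\omega$ that satisfy (C2) and (C3) and have $\vartheta$ interior to $\Theta$.*

*(b) Let $\mathcal Y=[-1,1]$ and let the bases be polynomials. Let $\omega^*$ satisfy the conditions in (a), and suppose that its baseline law of $\mathbf Y$ dominates a positive multiple of Lebesgue measure on a cube. Let $\Delta$ be the population law of $Y(2)-Y(1)$. There is $c>0$ such that, for every neighborhood $\mathcal N$ of $\omega^*$,*

$$
\liminf_{n\to\infty}\ \inf_{\hat\Delta}\ \sup_{\omega\in\mathcal N}\ P_\omega\big(\|\hat\Delta-\Delta\|_{BL}\ge c\,\delta_n\big)\ge\tfrac12 .
$$

*Such an $\omega^*$ has a compact neighborhood to which (a) applies, so $\delta_n$ is the minimax rate there.*

## 5 A worked example

Let $K=2$ and $q_a(y)=y$, with no interaction terms and a rich $\beta=(s,t)$. Take the baseline density $(1+\rho y_1y_2)/4$ on $[-1,1]^2$, where $|\rho|<1$. Its marginals are uniform for every $\rho$, so a trial in the baseline population says nothing about $\rho$.

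Let $\Lambda(s)=\coth s-1/s$. The conditional densities in the two arms are proportional to

$$
e^{sy}\{1+\rho\Lambda(t)y\}\qquad\text{and}\qquad e^{ty}\{1+\rho\Lambda(s)y\}.
$$

Arm 1 reveals $\rho\Lambda(t)$ and arm 2 reveals $t$, so together they give $\rho$.

If $\rho\ne0$, the functions $\log\{1+\rho\Lambda(t)y\}$ span an infinite-dimensional space. Corollary 3.3 then shows that the analyst needs to know neither the form of the baseline nor the bases. Moreover,

$$
V_{12}(s,t)=\frac{\rho\,\Lambda'(s)\Lambda'(t)}{\{1+\rho\Lambda(s)\Lambda(t)\}^2}
$$

is nonzero and tends to zero along every line, so (C3) holds with $\gamma$ unknown.

If $\rho=0$, the tilted uniform laws are not on the list in Theorem 3.4. With the bases known, conditional independence is itself identified.

## 6 Discussion

A baseline shared across covariate values does more than pool information between groups. When it is shared by the whole vector of potential outcomes, and the stated rank conditions hold, it determines their joint law. In the linear specification, mixed moments can be estimated at the parametric rate, while the full distribution of a continuous effect can be learned only at a logarithmic rate in the worst case.

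The joint DRM remains an assumption about quantities that are never seen together. Equations (3) allow the data to refute its linear version. The data cannot confirm it, since any other coupling of the same conditional marginals fits equally well.

There are three further limitations. Richness in practice calls for at least $D$ continuous covariates, so our results do not contain those of Wu and Mao (2025), who need only finitely many strata. Section 4 relies on known bases and linear coefficients, and it is linearity that permits extrapolation without overlap. Finally, we make no claim of semiparametric efficiency and report no numerical experiments.

---

# Supplementary Materials

## A Proofs

### A.1 Identification

Let $\mathcal S_a(b)$ be the span of the components of $(1,q_a,z_{a,b})$. Call $b$ *regular for arm $a$* if these components are linearly independent.

**Lemma A.1.**

*(i) If the linear independence defining an informative or a separating arm holds at one $b$ or $(b,b')$, it holds at Lebesgue-almost every one.*

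*(ii) If $b$ is regular, there are bounded $f_1,\dots,f_D$ such that $b'\mapsto(E_{b'}f_j(Y(a)))_j$ is a diffeomorphism near $b$. In particular, $b'\mapsto P_{b'}^a$ is one-to-one near $b$, and the regular points form an open set.*

*(iii) If a finite-dimensional space $W$ contains $\mathcal S_a(b)$ for every $b\in\mathcal B$, it contains every $\log(dP_b^a/dP_{b'}^a)$.*

*Proof.* For almost every $y$, the function $\ell(b,y)=\log E_{G_0}[e^{b^\top S}\mid Y(a)=y]$ is finite on a countable dense subset of $\mathcal B$. By convexity it is finite on $\mathcal B$, and hence analytic there. Its gradient is $E_b[S\mid Y(a)=y]$, and $\ell(b,y)-\kappa(b)$ is the log density of $P_b^a$ relative to the baseline marginal.

(i) A list of $m$ functions is linearly independent exactly when its evaluation determinant at $(y_1,\dots,y_m)$ is nonzero on a set of positive product measure. Fix this set at the given parameter value. For each tuple in it, the determinant is a nonzero analytic function of the parameter, so it vanishes only on a Lebesgue null set. Fubini's theorem finishes the argument.

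(ii) The gradient of $E_bf(Y(a))$ is $\operatorname{Cov}_b\{f(Y(a)),S\}$. If a vector $z$ is orthogonal to all these gradients, then $E_b[z^\top S\mid Y(a)]$ is constant. This forces $z=0$ exactly when $b$ is regular. So $D$ of the gradients form a basis, and the inverse function theorem applies.

(iii) Integrate $\nabla\ell$ along the segment from $b'$ to $b$. The Riemann sums lie in $W$, which is closed under almost sure convergence. ∎

**Proof of Theorem 3.1.** Mark with tildes a rich model that gives the same distribution of $O$. Both conditional laws are continuous in $x$ in total variation, so their marginals agree at every $x$.

*Step 1: the bases.* We show that, for each $a<K$,

$$
\tilde q_a=L_a^\top q_a+\text{constant}\quad\text{almost surely} \tag{4}
$$

for some matrix $L_a$. In part (a) this is given, so consider part (b).

Fix $x$ such that $b=\beta(x)$ is regular for arm $a$. Take a neighborhood $N$ of $b$ as in Lemma A.1(ii), and a neighborhood $U$ of $x$ with $\beta(U)\subset N$. Because $\tilde\beta$ is open, for each small $u$ there is $x_u\in U$ with $\tilde\beta(x_u)=\tilde\beta(x)+\tilde J_au$.

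The law $P^a_{\beta(x_u)}$ is therefore the tilt of $P_b^a$ by $u^\top\tilde q_a$. By Lemma A.1(ii), $\beta(x_u)$ is a smooth function of $u$. Let $C$ be its derivative at zero. Differentiating expectations gives, for every bounded $f$,

$$
\operatorname{Cov}_b\{f(Y(a)),\tilde q_a(Y(a))\}=\operatorname{Cov}_b\{f(Y(a)),C^\top S\}.
$$

Thus each component of $\tilde q_a$ lies in $\mathcal S_a(b)$.

The set $\beta(\mathcal X)$ is open. By Lemma A.1(i) it contains a pair $b,b'$ at which arm $a$ is separating. Both points are regular, and $\mathcal S_a(b)\cap\mathcal S_a(b')$ is the span of $1$ and $q_a$. This proves (4).

*Step 2: a chain of tilts.* Fix $x_0$ such that $b=\beta(x_0)$ is regular for arms $1,\dots,K-1$. Take a neighborhood $N$ of $b$ on which all these marginal maps are one-to-one, and a neighborhood $U$ of $x_0$ with $\beta(U)\subset N$. For small $u_1,\dots,u_{K-1}$, choose $x_1,\dots,x_{K-1}\in U$ with

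$$
\tilde\beta(x_a)=\tilde\beta(x_{a-1})+\tilde J_au_a .
$$

Then $P^a_{\beta(x_a)}$ is the tilt of $P^a_{\beta(x_{a-1})}$ by $u_a^\top\tilde q_a$. By (4), this tilt equals $P^a_{\beta(x_{a-1})+J_aL_au_a}$. Injectivity on $N$ gives, inductively,

$$
\beta(x_a)=\beta(x_{a-1})+J_aL_au_a .
$$

So in both models, the joint law at $x_a$ is the tilt of the joint law at $x_{a-1}$ by $u_a^\top\tilde q_a(y_a)$. Multiplying the normalizing constants shows that, in both models and for every bounded $f$,

$$
E\Big[e^{\sum_{a<K}u_a^\top\tilde q_a(Y(a))}f(Y(K))\,\Big|\,x_0\Big]
=E[f(Y(K))\mid x_{K-1}]\prod_{a<K}E\big[e^{u_a^\top\tilde q_a(Y(a))}\mid x_{a-1}\big].
$$

The right side involves only marginals, so it is the same in the two models. By uniqueness of Laplace transforms, they give the same law to $(\tilde q_1(Y(1)),\dots,\tilde q_{K-1}(Y(K-1)),Y(K))$ at $x_0$. The bases are one-to-one Borel maps, so $\tilde G(\cdot\mid x_0)=G(\cdot\mid x_0)$.

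The admissible $b$ are dense by Lemma A.1(i). Since $\beta$ is open, the admissible $x_0$ are dense. Continuity extends the conclusion to every $x$. ∎

**Proof of Proposition 3.2.** Take $b=0$. Choose $b'$ in one block $c\ne a$, so that $w=e^{b'^\top S}$ is a nonconstant function of $y_c$ alone. For a baseline density $g$, put

$$
v_g(y)=(1,q_a(y),z_{a,0}(y),z_{a,b'}(y))\in\mathbb R^m .
$$

This vector is continuous in $y$. Arm $a$ is separating if its values span $\mathbb R^m$, which is an open condition on $g$.

Suppose that one density $g^*$ satisfies the condition. Along $(1-\epsilon)g+\epsilon g^*$, a suitable evaluation determinant is a rational function of $\epsilon$ that is nonzero at $\epsilon=1$. It is then nonzero for arbitrarily small $\epsilon$. So it suffices to find one $g^*$.

Choose $g$ and $y_1,\dots,y_k$ such that the vectors $v_g(y_i)$ are independent, with $k$ as large as possible. Suppose $k<m$, and let $(h_0,h,\xi,\xi')\ne0$ be orthogonal to them. At any other point $y$, we can replace the conditional density of the remaining outcomes by any positive continuous density without changing those at the $y_i$. Maximality and weak approximation then give

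$$
h_0+h^\top q_a(y)+\int\xi^\top Z_a\,d\pi+\frac{\int w\,\xi'^\top Z_a\,d\pi}{\int w\,d\pi}=0
$$

for every law $\pi$ of the remaining outcomes. By continuity this holds for every $y$.

Taking point masses shows that $(\xi+\xi')^\top Z_a$ is a function of $y_a$ alone. Hence $\xi'=-\xi$, and then $h_0=0$ and $h=0$. The display now says that $w$ and $\xi^\top Z_a$ are uncorrelated under every $\pi$.

Taking two-point laws shows that, for fixed $y_a$, the function $\xi^\top Z_a$ agrees at any two points where $w$ differs. As $w$ is nonconstant, $\xi^\top Z_a$ depends only on $y_a$. Thus $\xi=0$, a contradiction. ∎

**Proof of Corollary 3.3.** Label the given arm as arm 1, and suppose that it is not separating. If it is not informative, every $\mathcal S_1(b)$ is the span of $1$ and $q_1$. If it has a regular point $b$, then every $\mathcal S_1(b')$ lies in the three-dimensional space $\mathcal S_1(b)$.

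In either case, Lemma A.1(iii) yields a marginal DRM with a basis of dimension at most two. So the arm is separating, and Theorem 3.1(b) applies. ∎

**Proof of Theorem 3.4.** We use two classical results.

- Morris (1982): a nondegenerate one-parameter natural exponential family whose variance is a polynomial of degree at most two in its mean is an affine image of one of six families. These are the normal and Poisson (coefficient of the squared mean $0$), the binomial with $N$ trials (coefficient $-1/N$), and the gamma, negative binomial and generalized hyperbolic secant with shape $h$ (coefficient $1/h$).
- Barndorff-Nielsen (1978, Theorem 9.2): if a minimal natural exponential family has an open natural parameter space, its mean map is a diffeomorphism onto the interior of the convex hull of its support.

Write $T_a=q_a(Y(a))$, $b=(s,t)$, $m_a=E_bT_a$ and $c=\operatorname{Cov}_b(T_1,T_2)$.

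*Necessity.* Suppose that two models in the class have the same marginals and different joint laws. By Theorem 3.1(a), neither model has an informative arm. By Lemma A.1(iii), the laws of $T_a$ lie in a one-parameter natural exponential family. Hence $\operatorname{Var}_bT_a=v_a(m_a)$, where $v_a$ is its analytic variance function.

If $c\equiv0$ in both models, both have independent outcomes and so coincide. We therefore work in a model with $c\not\equiv0$. Since $\partial_tm_1=\partial_sm_2=c$, $\partial_sm_1=v_1(m_1)$ and $\partial_tm_2=v_2(m_2)$, we have

$$
\partial_sc=c\,v_1'(m_1),\qquad \partial_tc=c\,v_2'(m_2).
$$

Computing $\partial_s\partial_tc$ in both orders gives

$$
c^2\{v_1''(m_1)-v_2''(m_2)\}=0 .
$$

Where $c\neq0$, the pair $(m_1,m_2)$ ranges over an open set. So $v_1''$ and $v_2''$ equal the same constant. Morris's theorem leaves cases 1–4, the normal–Poisson pair, and pairs with a hyperbolic secant member.

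To exclude the last two possibilities, suppose that $T_1$ is normal or hyperbolic secant. It then has a positive density on $\mathbb R$. Fix $b$ with $c\ne0$. By Lemma A.1(iii), for small $u$,

$$
\log E_b[e^{uT_2}\mid T_1=y]=k(u)+l(u)y .
$$

The left side is convex in $u$ for almost every $y\in\mathbb R$, which forces $l(u)=\lambda u$. So $T_2-\lambda T_1$ is independent of $T_1$, and $\lambda\ne0$ because $c\ne0$.

It follows that $T_2$ is unbounded in both directions, so it too is normal or hyperbolic secant. By symmetry, $T_1-\lambda'T_2$ is independent of $T_2$ for some $\lambda'\ne0$. Both independence relations persist under tilting. Hence

$$
c=\lambda v_1(m_1)=\lambda'v_2(m_2)
$$

on an open set of means. Both variance functions are therefore constant, and we are in case 1.

*Sufficiency.* In each case, the product of the two marginal families is one bivariate family with the required marginals. A second is generated by the following Laplace transform:

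| Marginal families | Laplace transform |
|---|---|
| normal, normal | $\exp\{(s^2+st+t^2)/2\}$ |
| Poisson, Poisson | $\exp(e^s+e^t+e^{s+t})$ |
| binomial, binomial | $(1+e^s+e^t+2e^{s+t})^N$ |
| negative binomial, negative binomial | $(1-e^s-e^t)^{-h}$ |
| gamma, negative binomial | $(-s-e^t)^{-h}$ |
| gamma, gamma | $(st-1)^{-h}$, with $s,t<0$ |

The last three are transforms of positive measures by the expansion $(A-B)^{-h}=\sum_k(h)_kB^kA^{-h-k}/k!$, where $(h)_k$ is the rising factorial. Fixing one argument in each transform shows that the marginals are as listed.

Each family has dependent coordinates, an open parameter space, and a support equal to the product of the marginal supports. So it attains every pair of marginal means, as does the product family. In each of the two families, choose the coefficient at $x$ to match the true means. Both resulting models are rich and have the true marginals, but their joint laws differ. ∎

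### A.2 Estimation

Let $\Psi_\omega$ be the expectation of $\Psi_n$ under $\omega$. Let $B\ge1$ bound $|b(x,a)|_\infty$ over $\Theta\times[-1,1]^p$. Since $T$ is bounded, $M=M_G$ is entire, and positive on $\mathbb R^D$.

For a perturbation $\dot\vartheta$ and a signed measure $H$ of mass zero, define

$$
\mathcal L_\omega(\dot\vartheta,H)=\partial_\vartheta\Psi_\omega(\vartheta,G)\dot\vartheta+\Psi_\omega(\vartheta,H).
$$

The integral in (3) equals $\partial_a^\mu M_H(0,b_{-a})$. Each coordinate of $\mathcal L_\omega$ is therefore defined when $M_H$ is replaced by any entire function. When $\gamma$ is known, omit the steps below that concern it.

**Lemma A.2.** *Assume (C1)–(C3) at $\omega$.*

*(i) If $(\tilde\vartheta,H)\in\Theta\times\mathcal G$ and $\Psi_\omega(\tilde\vartheta,H)=0$, then $(\tilde\vartheta,H)=\omega$.*

*(ii) Let $\dot M$ be entire and real on $\mathbb R^D$, with $\dot M(0)=0$. If every coordinate of $\mathcal L_\omega(\dot\vartheta,\dot M)$ vanishes, then $\dot\vartheta=0$ and $\dot M=0$.*

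*Proof of (i).* Put $\tilde M=M_H$, $b=\theta x+\gamma_a$ and $\tilde b=\tilde\theta x+\tilde\gamma_a$. Polynomials are dense in the continuous functions on the cube. Hence the conditional mean of the braces in (3) vanishes for $x\in U_a$. Multiply it by $(\tilde b_a+u)^\mu/\mu!$ and sum over $\mu$ to get

$$
\tilde M(\tilde b+J_au)=\tilde M(\tilde b)\,\frac{M(b+J_au)}{M(b)}. \tag{5}
$$

By analyticity, (5) holds for all $u$ and all $x\in\mathbb R^p$. The ratio on the right is the moment generating function of $T_a$ under $P_b$. So $\tilde b$ determines $P_b^a$ whenever $\tilde M(\tilde b)\ne0$.

First take $a=1$. Since $\tilde M(0)=1$, we have $\tilde M(\tilde\theta x)\ne0$ on an open dense set. Choose $x$ in this set with $\theta x$ regular. If $\tilde\theta\xi=0$, then $P^1_{\theta(x+\epsilon\xi)}$ does not depend on $\epsilon$, and Lemma A.1(ii) gives $\theta\xi=0$. As $\theta$ has rank $D$, it follows that $\tilde\theta=Q\theta$ for an invertible matrix $Q$.

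Now take any $a$, and choose $x$ with $\tilde M(\tilde b)\ne0$ and $b$ regular. For small $w$, change $x$ so that $\tilde b$ moves by $J_aw$. Then $b$ moves by $Q^{-1}J_aw$. Comparing (5) at the two covariate values gives

$$
P^a_{b+Q^{-1}J_aw}=P^a_{b+J_aw}.
$$

Hence $Q^{-1}J_a=J_a$ for every $a$, so $\tilde\theta=\theta$.

Differentiating (5) at $u=0$ now gives

$$
\nabla_a\log|\tilde M|(z+\tilde\gamma_a)=\nabla_a\kappa(z+\gamma_a) \tag{6}
$$

wherever $\tilde M(z+\tilde\gamma_a)\ne0$. Compute the $(1,a)$ block of the Hessian of $\log|\tilde M|$ from (6) for arm 1 and for arm $a$. The two expressions show that $V_{1a}$ has period $\xi=\gamma_a-\tilde\gamma_a$.

For fixed $b$, each entry of

$$
\tau\mapsto M^2(b+\tau\xi)\{V_{1a}(b+\tau\xi)-V_{1a}(b)\}
$$

is the Laplace transform of a compactly supported signed measure on $\mathbb R$. It vanishes at $\tau=0,1,2,\dots$. Polynomials in $e^t$ are dense on a compact interval, so it vanishes identically. By (C3), $\xi=0$. Then (6) and $\tilde M(0)=M(0)$ give $\tilde M=M$, so $H=G$.

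*Proof of (ii).* Put $k=\dot M/M$ and $\dot b=\dot\theta x+\dot\gamma_a$. The same summation, now with weights $(b_a+u)^\mu/\mu!$, gives

$$
\{\dot M(b)+\dot b^\top\nabla M(b)\}\frac{M(b+J_au)}{M(b)}=\dot M(b+J_au)+\dot b^\top\nabla M(b+J_au).
$$

Dividing by $M(b+J_au)$, we find that for every $x\in\mathbb R^p$,

$$
k(b+J_au)+\dot b^\top\nabla\kappa(b+J_au)\quad\text{does not depend on }u. \tag{7}
$$

Let $\xi$ be such that $\theta\xi$ lies in the range of $J_a$, and put $z=\dot\theta\xi$. Comparing (7) at $x$ and $x+\xi$ shows that $z^\top\nabla\kappa(b+J_au)$ does not depend on $u$. By uniqueness of Laplace transforms, $E_b[z^\top T\mid T_a]$ is constant. Taking $b$ regular gives $z=0$. As $a$ varies, such vectors $\xi$ span $\mathbb R^p$, so $\dot\theta=0$.

Differentiating (7) in $u$ now gives

$$
\nabla_ak+\partial_{\dot\gamma_a}\nabla_a\kappa=0\quad\text{on }\mathbb R^D .
$$

For $a=1$ this reads $\nabla_1k=0$. Applying $\nabla_1$ to the equation for arm $a$ then gives $\partial_{\dot\gamma_a}V_{1a}=0$, so $\dot\gamma_a=0$ by (C3). Hence $\nabla k=0$, and $k=k(0)=0$. ∎

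The next lemma is the source of the root-$n$ rate. Arm $a$ allows an arbitrary tilt in block $a$, but only a bounded range of tilts in the other blocks. Each Taylor coefficient of $M_H$ can be recovered stably from the arm in which its order is high.

For $R\ge1$, write $M_H(b)=\sum_\lambda h_\lambda b^\lambda$, and define

$$
\|H\|_R=\sup_\lambda R^{|\lambda|}|h_\lambda|,\qquad
(\Gamma_\vartheta H)_{a\mu\nu}=\frac{E[\mathbb 1(A=a)X^\nu\,\partial_a^\mu M_H(0,b_{-a})]}{2^{|\mu|+|\nu|}} .
$$

The norm $\|H\|_R$ is finite because $H$ has compact support. For large $R$, it controls $M_H$ and any fixed derivative on any given bounded subset of $\mathbb C^D$.

**Lemma A.3.** *Assume (C1) and let $\theta$ have rank $D$. For every $R\ge1$ and every signed measure $H$ on $\mathcal T$, we have $\|H\|_R\le C_R\|\Gamma_\vartheta H\|$. The constant $C_R$ can be chosen locally uniformly in $\vartheta$.*

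*Proof.* Let $|Q|_1$ be the sum of the absolute coefficients of a polynomial $Q$. If $Q$ has degree at most $N$ on $\mathbb R^p$, expansion in Legendre polynomials on $U_a$ gives

$$
|Q|_1^2\le C^{N+1}\int_{U_a}Q^2 . \tag{8}
$$

By (C1), the integral is at most a constant times

$$
E[\mathbb 1(A=a)Q(X)^2]\le|Q|_1\max_{|\nu|\le N}\big|E[\mathbb 1(A=a)X^\nu Q(X)]\big| .
$$

The affine map $x\mapsto b_{-a}(x,a)$ has a right inverse with locally bounded coefficients. Composing with it multiplies $|\cdot|_1$ by at most $C^N$. Hence there is $C_0\ge1$ such that every polynomial $P$ of degree at most $N$ satisfies

$$
|P|_1\le C_0^{N+1}\max_{|\nu|\le N}\big|E[\mathbb 1(A=a)X^\nu P(b_{-a})]\big|. \tag{9}
$$

Since $\|H\|_R$ increases with $R$, we may assume $R\ge4(C_0DB)^2$. Put $\epsilon=\|\Gamma_\vartheta H\|$ and fix $\lambda$ with $|\lambda|=j$. Choose the block $a$ containing a largest entry of $\lambda$, and set $\mu=\lambda_a$. Then $\mu!\ge\lceil j/D\rceil!$.

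Let $f(z)=\partial_a^\mu M_H(0,z)/\mu!$, and let $P$ be its Taylor polynomial of degree $2j$. Then $h_\lambda$ is a coefficient of $P$. For $|\nu|\le2j$,

$$
\big|E[\mathbb 1(A=a)X^\nu f(b_{-a})]\big|\le\epsilon\,8^j/\mu! .
$$

For $|z|_\infty\le B$,

$$
|f(z)-P(z)|\le\|H\|_R\sum_{l>2j}(DB/R)^l\le2\|H\|_R(DB/R)^{2j+1}.
$$

Applying (9) with $N=2j$ yields

$$
R^j|h_\lambda|\le\epsilon\,\frac{C_0(8RC_0^2)^j}{\lceil j/D\rceil!}
+2\|H\|_R\frac{(C_0DB)^{2j+1}}{R^{j+1}}
\le C_R'\,\epsilon+\tfrac12\|H\|_R ,
$$

where $C_R'$ does not depend on $j$. Take the supremum over $\lambda$ and rearrange. ∎

**Lemma A.4.** *Assume (C1)–(C3) at $\omega^*$. There are a neighborhood of $\omega^*$ and constants $C_R$ such that, for every $\omega$ in the neighborhood, every $\dot\vartheta$ and every $H$ of mass zero,*

$$
|\dot\vartheta|+\|H\|_R\le C_R\|\mathcal L_\omega(\dot\vartheta,H)\| .
$$

*Proof.* Put $N(\dot\vartheta,H)=|\dot\vartheta|+\sup_{|b|_\infty\le B}|M_H(b)|$. From (3), $\|\mathcal L_\omega(\dot\vartheta,H)+\Gamma_\vartheta H\|\le CN(\dot\vartheta,H)$. Lemma A.3 therefore gives

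$$
\|H\|_R\le C_R\{\|\mathcal L_\omega(\dot\vartheta,H)\|+N(\dot\vartheta,H)\}. \tag{10}
$$

It remains to prove $N\le C\|\mathcal L_\omega\|$ near $\omega^*$. If this fails, there are $\omega_k\to\omega^*$ and $(\dot\vartheta_k,H_k)$ with $N=1$ and $\mathcal L_{\omega_k}(\dot\vartheta_k,H_k)\to0$.

By (10), $\|H_k\|_R$ is bounded for each $R$. By Montel's theorem, along a subsequence $\dot\vartheta_k\to\dot\vartheta$ and $M_{H_k}\to\dot M$ locally uniformly on $\mathbb C^D$. The limit has $N=1$ and $\dot M(0)=0$. Each coordinate of $\mathcal L$ passes to the limit, so $\mathcal L_{\omega^*}(\dot\vartheta,\dot M)=0$. This contradicts Lemma A.2(ii). ∎

**Proof of Theorem 4.1.**

*Step 1: the rate.* For later use, we let the true value $\omega=\omega_n$ vary with $n$ and converge to a point $\omega^*$ that satisfies the conditions.

Write $\psi(O;\vartheta,H)=\int\psi(O;\vartheta,\delta_t)\,dH(t)$, where $\delta_t$ is a point mass. Because of the geometric weights in (3), every derivative of the integrand in $(\vartheta,t)$ is uniformly bounded in $\ell^2$, for $\vartheta$ in a box containing $\Theta$ and $t\in\mathcal T$. Put

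$$
Z_n(\vartheta,t)=\sqrt n\,(\Psi_n-\Psi_\omega)(\vartheta,\delta_t).
$$

Each derivative of $Z_n$ has uniformly bounded second moment. The Sobolev embedding theorem gives $\|Z_n\|_{C^1}=O_P(1)$.

Since $\|\Psi_n(\hat\omega)\|\le\|\Psi_n(\omega)\|$, we obtain $\|\Psi_\omega(\hat\omega)\|=O_P(n^{-1/2})$. The set $\Theta\times\mathcal G$ is compact, and $\Psi$ is jointly continuous in its argument and the true value. Lemma A.2(i) then implies $\hat\omega\to\omega^*$ in probability. On $\mathcal G$, weak convergence is equivalent to convergence in $\|\cdot\|_{BL}$.

Taylor expansion in $\vartheta$ and linearity in $H$ now give

$$
\Psi_\omega(\hat\omega)=\mathcal L_\omega(\hat\omega-\omega)+o_P(|\hat\vartheta-\vartheta|).
$$

By Lemma A.4, for every $R$,

$$
|\hat\vartheta-\vartheta|+\|\hat G-G\|_R=O_P(n^{-1/2}). \tag{11}
$$

*Step 2: a projection.* Now fix $\omega$, and put $W_n=\sqrt n\,\Psi_n(\omega)$. This sequence is tight in $\ell^2$. The bound on $Z_n$, consistency and (11) give

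$$
\sqrt n\,\Psi_n(\hat\omega)=W_n+\sqrt n\,\mathcal L_\omega(\hat\omega-\omega)+o_P(1).
$$

For any fixed $\eta=(\dot\vartheta,H)$ with $H$ of mass zero, the point $\omega+\eta/\sqrt n$ belongs to $\Theta\times\mathcal G$ for large $n$. Moreover,

$$
\sqrt n\,\Psi_n(\omega+\eta/\sqrt n)=W_n+\mathcal L_\omega\eta+o_P(1).
$$

Let $\Pi$ be the orthogonal projection onto the closure of the range of $\mathcal L_\omega$, and fix $\epsilon>0$. By tightness, there are finitely many $\eta$ such that, with probability at least $1-\epsilon$, one of them satisfies $\|\Pi W_n+\mathcal L_\omega\eta\|\le\epsilon$. Comparing $\hat\omega$ with these points and using Pythagoras' theorem gives

$$
\sqrt n\,\mathcal L_\omega(\hat\omega-\omega)=-\Pi W_n+o_P(1).
$$

Let $l$ be a linear functional bounded by a multiple of $|\dot\vartheta|+\|H\|_R$. By Lemma A.4 and the Riesz representation theorem, $l=\langle w,\mathcal L_\omega\,\cdot\,\rangle$ for some $w$ in the range of $\Pi$. Hence

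$$
\sqrt n\,l(\hat\omega-\omega)=-\frac1{\sqrt n}\sum_i\langle w,\psi(O_i;\omega)\rangle+o_P(1). \tag{12}
$$

In particular, $\hat\vartheta$ is asymptotically linear.

*Step 3: moments.* We have

$$
\int t^\lambda d\hat F=\frac1n\sum_i\frac{\partial^\lambda M_{\hat G}(\hat b_i)}{M_{\hat G}(\hat b_i)} .
$$

Expand each term about $\omega$. By (11), the remainders are uniformly $O_P(n^{-1})$.

For large $R$, the linear terms indexed by $|\dot\vartheta|+\|H\|_R\le1$ form a bounded equicontinuous class of functions of $(x,a)$. They therefore obey a uniform law of large numbers. Writing $b_i=b(X_i,A_i)$, we get

$$
\int t^\lambda d\hat F=\frac1n\sum_iE_{b_i}T^\lambda+l(\hat\omega-\omega)+o_P(n^{-1/2})
$$

for a functional $l$ to which (12) applies. The first term is an average of bounded independent variables with mean $\int t^\lambda dF$. This proves the theorem. ∎

**Proof of Theorem 4.2(a).** By compactness, it suffices to consider convergent sequences of true values. For these, (11) holds.

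Let $F_n=n^{-1}\sum_iP_{b_i}$. By (11), the Laplace transforms of $\hat F$ and $F_n$ differ by $O_P(n^{-1/2})$ uniformly on the complex unit polydisc. Cauchy's inequalities bound the difference of their $\lambda$th moments by $\lambda!\,O_P(n^{-1/2})$, simultaneously for all $\lambda$. Each moment of $F_n-F$ has mean zero and variance at most $1/n$, and there are at most $C^k$ moments of order up to $k$. Therefore

$$
\max_{|\lambda|\le k}\Big|\int t^\lambda d(\hat F-F)\Big|\le C^kk!\,O_P(n^{-1/2}).
$$

By Jackson's theorem, a $1$-Lipschitz function on $\mathcal T$ that is bounded by one lies within $C/k$ of a polynomial of degree $k$. This polynomial is uniformly bounded, so the bound (8), applied on $\mathcal T$, shows that its absolute coefficients sum to at most $C^k$.

The total variation of $\hat F$ is bounded with probability tending to one. On that event,

$$
\|\hat F-F\|_{BL}\le C/k+C^kk!\,O_P(n^{-1/2}).
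$$

Take $k=\lfloor\log n/(4\log\log n)\rfloor$. Then $C^kk!\le n^{1/4+o(1)}$, which proves (a). ∎

**Proof of Theorem 4.2(b).** Regard the baseline $G^*$ as a law of $\mathbf Y$. It dominates $c_0$ times Lebesgue measure on a cube $I_1\times\dots\times I_K$ of side $\ell$. The population law of $\mathbf Y$ is $w\,dG^*$, where

$$
w(\mathbf y)=E\big[e^{b(X,A)^\top S(\mathbf y)}/M(b(X,A))\big]
$$

is positive and continuous. Shrink the cube so that $|w-w_0|\le w_0/100$ on it, for a constant $w_0>0$.

*The perturbation.* Put $\zeta=4\pi k/\ell$, so that $I_a$ consists of $2k$ full periods of $\cos\zeta y$. A polynomial of degree at most $k$ keeps one sign on at least $k$ of these periods. On each of them, its $L^1$ distance from the cosine is at least the period divided by $\pi$. The $L^1(I_a)$ distance from the cosine to such polynomials is thus at least $\ell/(2\pi)$.

By the Hahn–Banach theorem, there is a real function $\phi_a$ on $I_a$, with $|\phi_a|\le1$, that is orthogonal to all polynomials of degree at most $k$ and satisfies

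$$
\int\phi_a(y)\cos(\zeta y)\,dy\ge\ell/(2\pi).
$$

Let $H_k$ have density $c_0\phi_1(y_1)\phi_2(y_2)$ on the cube. Then $G_k=G^*+H_k$ is a probability measure. Its moments of order at most $k$ agree with those of $G^*$, so $G_k\to G^*$ weakly. Hence $(\vartheta^*,G_k)\in\mathcal N$ for large $k$.

*The data cannot distinguish the two baselines.* Let $m$ be the largest degree of the bases. For $|b|_\infty\le B$, the function $e^{b^\top S}$ is uniformly within $\epsilon_k=C^k/\lfloor k/m\rfloor!$ of a polynomial of degree at most $k$.

Every one-dimensional marginal integrates out at least one of $y_1$ and $y_2$. So every such marginal of $e^{b^\top S}dH_k$ has total variation $O(\epsilon_k)$, and the normalizing constants change by $O(\epsilon_k)$. The two laws of the sample therefore differ by $O(n\epsilon_k)$ in total variation. With $k=\lceil2m\log n/\log\log n\rceil$, this tends to zero.

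*The targets are separated.* The two population laws differ by $w\,dH_k$, up to $O(\epsilon_k)$ in total variation. Also,

$$
\Big|\int e^{i\zeta(y_2-y_1)}w\,dH_k\Big|\ge c_0w_0\ell^K\Big(\frac1{4\pi^2}-\frac1{100}\Big)>0 .
$$

For large $k$, the real and imaginary parts of $z\mapsto e^{i\zeta z}/\zeta$ are $1$-Lipschitz and bounded by one. The two laws of $Y(2)-Y(1)$ are thus at bounded Lipschitz distance at least $c'/k$, which is of order $\delta_n$. Le Cam's two-point argument gives the lower bound.

*A compact neighborhood.* Arm $a$ is informative exactly when, for some $b$, the vectors $\nabla\kappa(b+J_au)-\nabla\kappa(b)$ span $\mathbb R^D$ as $u$ varies. The rank condition in (C3) says that the gradients of the entries of $V_{1a}$ span $\mathbb R^D$ as $b$ varies.

Each of these conditions, like the rank condition on $\theta$, is witnessed by a nonzero determinant that is continuous in $\omega$. They therefore hold on a neighborhood of $\omega^*$. The probability laws on $[-1,1]^K$ form a compact space, so this neighborhood can be taken compact. ∎
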